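# Exact performance limits of subspace DoA estimators for large arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array of $M$ sensors records $N$ snapshots of $K$ unknown signals in white Gaussian noise, with $K$ fixed and $M/N\to c>0$. The directions of arrival (DoA) are widely spaced, or spaced by a fixed multiple of the beamwidth. We find the exact local asymptotic minimax risk among all estimators that use the sample eigenvalues and only the $d$ leading sample eigenvectors. For $K\le d=o(M)$, a signal eigenvalue with signal-to-noise ratio $\lambda$ keeps the fraction $(1-c/\lambda^2)_+$ of its Fisher information, and a weighted subspace fit attains the resulting bound. The exact risk is also obtained for $d$ proportional to $M$.

Under the subspace separation condition, G-MUSIC meets the $d=o(M)$ bound for widely spaced uncorrelated sources, but is strictly worse than MUSIC for widely spaced correlated ones. For two closely spaced uncorrelated sources of equal power and $d=o(M)$, the rate $N^{3/2}$ is attainable if and only if the larger signal eigenvalue exceeds $\sqrt c$. The G-MUSIC theory requires this of the smaller one.

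## I. Introduction

Subspace methods such as MUSIC [2] estimate DoA in two stages. They first reduce the sample covariance matrix (SCM) to its eigenvalues and a few leading eigenvectors, and then fit the array manifold to what remains. When $M$ is fixed and $N\to\infty$, the first stage costs nothing, since weighted subspace fitting and MODE reach the stochastic Cramér–Rao bound (CRB) [3], [4].

When $M$ and $N$ are comparable, the sample eigenvectors are inconsistent. G-MUSIC [5], [6] corrects the MUSIC pseudo-spectrum for this effect. Vallet, Mestre and Loubaton [1] compared the two algorithms under the *separation condition*, which asks that every signal eigenvalue exceed $\sqrt c$ times the noise power. For widely spaced uncorrelated sources and unit noise power, they found that both estimates of the DoA of a source of power $\lambda$ have asymptotic variance

$$\frac1{N^3}\,\frac{6(1+\lambda)}{c^2(\lambda^2-c)}.\tag{1}$$

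For two sources at a distance of order $1/N$, they showed that G-MUSIC keeps the rate $N^{3/2}$, while the MUSIC error is in general not even $o(1/N)$.

The variance (1) exceeds the CRB by the factor $\lambda^2/(\lambda^2-c)$. That two different algorithms lose the same factor suggests that the loss occurs in the first stage. We prove this, and determine how far the results of [1] can be improved by any choice of second stage. The number of sources is fixed throughout, and their signals are unknown.

- We compute the Fisher information carried by all eigenvalues and $d$ leading eigenvectors, prove the corresponding local minimax bound, and attain it. With $K\le d=o(M)$, the variance (1) cannot be improved. The CRB stays out of reach as long as a positive fraction of the eigenvectors with nonzero eigenvalue is discarded.
- For widely spaced sources under the hypotheses of [1], a source correlated with another one is located strictly better by MUSIC than by G-MUSIC. Neither method is optimal for it.
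- In the closely spaced scenario of [1], with spacing $\alpha/N$ and signal-to-noise ratio (SNR) $\gamma$, the separation condition is $\gamma(1-|\operatorname{sinc}(\alpha c/2)|)>\sqrt c$. For $d=o(M)$, the necessary and sufficient condition for the rate $N^{3/2}$ is $\gamma(1+|\operatorname{sinc}(\alpha c/2)|)>\sqrt c$.

### A. Problem formulation and earlier work

The observation is the $M\times N$ matrix

$$Y=A(\theta)S+V.$$

Here $A(\theta)=[a(\theta_1),\dots,a(\theta_K)]$ and $a(\psi)=M^{-1/2}[1,e^{i\psi},\dots,e^{i(M-1)\psi}]^T$. The $K\times N$ matrix $S$ is unknown, and $V$ has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. Thus $K$ and the noise power are known, and the latter is normalized to one.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ and $\hat u_1,\dots,\hat u_M$ be the eigenvalues and eigenvectors of $\hat R=YY^*/N$. A **subspace estimator of order $d$** is any estimator measurable with respect to

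$$\mathcal F_N=\sigma\big(\hat\lambda_1,\dots,\hat\lambda_M,\ \hat u_1\hat u_1^*,\dots,\hat u_d\hat u_d^*\big).$$

With $d=K$, this class contains MUSIC, root-MUSIC, ESPRIT, MODE, weighted subspace fitting, and G-MUSIC in the form studied in [1]. It does not contain the periodogram, maximum likelihood, or methods that smooth the SCM before diagonalizing it.

Work since [1] has analysed particular algorithms. Schenck, Mestre and Pesavento [7] obtained the resolution probabilities of MUSIC and G-MUSIC. Wang et al. [8] showed that ESPRIT is in general inconsistent and corrected it. Gao et al. [9] proposed choosing the weights of subspace fitting from random matrix overlap formulas, and we claim no novelty for that idea.

Nadakuditi and Edelman [10] tied the eigenvalue-based detection of two close sources to the smaller signal eigenvalue. Nadakuditi [11] ranked sample eigenvectors by their overlap with the signal. The inefficiency of MUSIC for correlated sources at fixed $M$ goes back to [12]. We know of no earlier lower bound for the whole class above, in this regime, that is stronger than the bounds valid for the full data.

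The proofs borrow three ingredients: the rotational invariance of the noise part of sample eigenvectors [13], the overlaps and spectral measures of spiked matrices [14], [15], and Le Cam and Yang's approach to local asymptotic normality under loss of information [16].

### B. Organization and notations

Section II collects the random matrix results. Section III states the lower bound and the estimators that attain it. Section IV compares G-MUSIC and MUSIC with the bound. The longer proofs are in the appendices.

The entrywise product is $\odot$, and $\operatorname{dg}(X)$ is the vector of diagonal entries of $X$. Matrix norms are spectral norms, and $\operatorname{sinc}x=\sin x/x$. Scalar functions act on Hermitian matrices through their eigenvalues. Limits of random quantities are in probability, except that $\Rightarrow$ denotes convergence in distribution.

## II. Asymptotic behaviour of the retained eigenvectors

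### A. The array geometry

The DoA vector $\theta_N$ and the order $d$ may depend on $N$.

**Assumption 1.** $K$ is fixed, $M/N\to c\in(0,\infty)$, $d\ge K$, and $d/M\to\rho<\rho_{\max}=\min(1,1/c)$. For $k\ne l$, the sequence $N(\theta_{k,N}-\theta_{l,N})$, with the difference taken in $(-\pi,\pi]$, either has a finite nonzero limit or tends to infinity in modulus.

**Assumption 2.** $S$ is independent of $V$, and $SS^*/N\to P$ for a fixed positive semidefinite matrix $P$.

These assumptions cover both scenarios of [1], and they include no separation condition. Our main concern is deterministic $S$, but random $S$ appears in a proof.

**Lemma 1.** *Let $\psi_{1,N},\dots,\psi_{n,N}$ be angles whose differences, multiplied by $N$, converge or tend to infinity in modulus. Group those at distance $O(1/N)$ into clusters, and let $\alpha_j$ be the limiting scaled offset of $\psi_{j,N}$ from a reference member of its cluster. The Gram matrix of the vectors $a(\psi_{j,N})$ and $a'(\psi_{j,N})/N$ converges to that of the functions $e^{ic\alpha_ju}$ and $icu\,e^{ic\alpha_ju}$, taken in an orthogonal sum of copies of $L^2[0,1]$, one per cluster.*

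*Proof.* Within a cluster, the inner products are Riemann sums. Between clusters, they vanish in the limit by summation by parts. ∎

For a vector $\psi$ of $K$ distinct angles, set

$$G(\psi)=A(\psi)^*A(\psi),\qquad \bar A(\psi)=A(\psi)G(\psi)^{-1/2},$$

$$\Pi(\psi)=I-\bar A(\psi)\bar A(\psi)^*,\qquad \dot A(\psi)=N^{-1}[a'(\psi_1),\dots,a'(\psi_K)].$$

We write $A,\bar A,\Pi,\dot A$ for the values at $\theta_N$. The functions in Lemma 1 are linearly independent when the offsets in each cluster are distinct. Hence

$$G=\lim A^*A\qquad\text{and}\qquad D=\lim\dot A^*\Pi\dot A$$

exist and are positive definite.

Diagonalize $L=G^{1/2}PG^{1/2}=O\Lambda O^*$, with $O$ unitary. The entries $\lambda_1,\dots,\lambda_K$ of $\Lambda$ are the limiting signal eigenvalues. Define

$$U=[u_1,\dots,u_K]=\bar AO,\qquad B=[b_1,\dots,b_K]=G^{-1/2}O.$$

Then $U=AB_N$ with $B_N\to B$, and $U^*APA^*U\to\Lambda$.

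For $y\in[0,\infty)^K$, let

$$\mathcal J(y)=2\operatorname{Re}\big[D\odot(B\operatorname{diag}(y)B^*)^T\big].$$

Equivalently, for $\eta\in\mathbb R^K$ and $H=\operatorname{diag}(\eta)$,

$$\eta^T\mathcal J(y)\eta=2\sum_ky_k\,b_k^*HDHb_k.\tag{2}$$

Since $D$ is positive definite, this form is bounded above and below by positive multiples of $\sum_j\eta_j^2\sum_ky_k|B_{jk}|^2$. Therefore

$$\mathcal J(y)\text{ is invertible}\iff \mathcal J(y)_{jj}>0\ \ \forall j\iff\sum_ky_k|B_{jk}|^2>0\ \ \forall j.\tag{3}$$

### B. The spectral measure in a signal direction

Let $\mu$ be the Marchenko–Pastur law of ratio $c$, with edges $x^\pm=(1\pm\sqrt c)^2$ and an atom at $0$ if $c>1$. For $\lambda>0$, put

$$\beta(\lambda)=\frac{\lambda}{1+\lambda},\qquad \phi(\lambda)=\frac{(\lambda+1)(\lambda+c)}{\lambda},\qquad h(\lambda)=\frac{(\lambda^2-c)_+}{\lambda(\lambda+c)},$$

and define

$$\nu_\lambda(dx)=\frac{c}{\lambda+c-\beta(\lambda)x}\,\mu(dx)+h(\lambda)\,\delta_{\phi(\lambda)}(dx).\tag{4}$$

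We also set $\beta(0)=h(0)=0$ and $\nu_0=\mu$. This is the spectral measure of a spiked covariance matrix in the direction of the spike [15].

Let $t\in(x^-,x^+]$ be determined by $\mu((t,\infty))=\rho$. For a real continuous function $f$, write

$$F[f]=\sum_{i\le d}f(\hat\lambda_i)\hat u_i\hat u_i^*,\qquad f_0=\int_{x>t}f\,d\mu,\qquad \kappa_k[f]=\int_{x>t}f\,d(\nu_{\lambda_k}-\mu).$$

The matrix $F[f]$ is $\mathcal F_N$-measurable.

**Lemma 2.** *The measure $\nu_\lambda$ is a probability measure with mean $1+\lambda$ and variance $c(1+\lambda)$. Under Assumptions 1 and 2, $\|\hat R\|$ is bounded with probability tending to one, $M^{-1}\operatorname{tr}F[f]\to f_0$, and*

$$U^*f(\hat R)U\to\operatorname{diag}\Big(\int f\,d\nu_{\lambda_k}\Big),\qquad U^*F[f]U\to\operatorname{diag}\Big(\int_{x>t}f\,d\nu_{\lambda_k}\Big).$$

The proof is in Appendix A.

### C. Bilinear forms and their fluctuations

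**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) Let $\bar F[f]=f_0I+U\operatorname{diag}(\kappa[f])U^*$. Then $x^*(F[f]-\bar F[f])y\to0$ for bounded deterministic vectors $x,y$. The convergence is uniform over $x,y\in\{N^{-j}a^{(j)}(\psi):\psi\in\mathbb R,\ j=0,1,2\}$.*

*(b) If $X$ is a deterministic $M\times K$ matrix with $\Pi X=X$, then $X^*F[f]U$ and $X^*\hat RU$ are $O_{\mathbb P}(N^{-1/2}\|X\|)$.*

*(c) For real continuous $f_1,\dots,f_K$,*

$$2\sqrt N\operatorname{Re}\operatorname{dg}\Big(\dot A^*\Pi\,\big[F[f_1]u_1,\dots,F[f_K]u_K\big]B^*\Big)\Rightarrow\mathcal N(0,\mathcal J(y)),\tag{5}$$

*where $y_k=c^{-1}\operatorname{Var}_{\nu_{\lambda_k}}(f_k\mathbf 1_{x>t})$.*

The proof is in Appendix B.

## III. The optimal performance of subspace estimators

### A. The information matrix

Consider the part of $\nu_\lambda$ that corresponds to the discarded eigenvectors, and set

$$m(\lambda)=\frac{\int_{x\le t}x\,d\nu_\lambda}{\nu_\lambda([0,t])},\qquad v(\lambda)=\int_{x\le t}(x-m(\lambda))^2\,d\nu_\lambda .$$

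Define the weights

$$w_*(\lambda)=\frac{\lambda^2}{1+\lambda},\qquad w_\rho(\lambda)=w_*(\lambda)\Big(1-\frac{v(\lambda)}{c(1+\lambda)}\Big),\tag{6}$$

and the matrix

$$J_\rho=\mathcal J\big((w_\rho(\lambda_k))_k\big)=2\operatorname{Re}\Big[D\odot\big(G^{-1/2}w_\rho(L)G^{-1/2}\big)^T\Big].\tag{7}$$

Define $J_*$ in the same way from $w_*$. When it exists, $J_*^{-1}$ is the limit of $N^3$ times the stochastic CRB of [4].

**Lemma 4.** *(a) Let $g_\lambda(x)=\beta(\lambda)(x-m(\lambda))$. Then*

$$c^{-1}\operatorname{Var}_{\nu_\lambda}(g_\lambda\mathbf 1_{x>t})=\int_{x>t}g_\lambda\,d(\nu_\lambda-\mu)=w_\rho(\lambda).\tag{8}$$

*(b) For $\lambda>0$, the weight $w_\rho(\lambda)$ is continuous and strictly increasing in $\rho$. It tends to $w_*(\lambda)$ as $\rho\uparrow\rho_{\max}$, and*

$$w_0(\lambda)=\frac{(\lambda^2-c)_+}{1+\lambda}=\Big(1-\frac c{\lambda^2}\Big)_+w_*(\lambda).\tag{9}$$

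*(c) For $\rho>0$, the map $\mathsf e(\lambda)=\nu_\lambda((t,\infty))$ is an increasing homeomorphism from $[0,\infty)$ onto $[\rho,1)$.*

*Proof.* (a) Let $x\sim\nu_\lambda$, and let $\bar x$ equal $x$ if $x>t$ and $m(\lambda)$ otherwise. This is a conditional expectation of $x$, so

$$\operatorname{Cov}(\bar x,x)=\operatorname{Var}\bar x=c(1+\lambda)-v(\lambda).$$

Moreover, $g_\lambda\mathbf 1_{x>t}=\beta(\bar x-m)$. By (4) and $\beta\phi=\lambda+c$,

$$d(\nu_\lambda-\mu)=c^{-1}\beta\,(x-1-\lambda)\,d\nu_\lambda .$$

The first two expressions in (8) thus both equal $\beta^2\operatorname{Var}(\bar x)/c=w_\rho(\lambda)$.

(b) We have $v(\lambda)=\min_b\int_{x\le t}(x-b)^2d\nu_\lambda$. The measure $\nu_\lambda$ has a positive density on $(x^-,x^+)$ and no atom at $x^+$. So $v$ is continuous and strictly increasing in $t$. It tends to $0$ as $t\downarrow x^-$, because at most one atom remains.

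For $\rho=0$, the only mass above $t$ is $h(\lambda)$. If $\lambda\le\sqrt c$, then $w_0=0$ by (8). If $\lambda>\sqrt c$, then $\phi-m=(\phi-1-\lambda)/(1-h)=\lambda+c$. Hence $w_0=\beta(\lambda+c)h$, which is (9).

(c) Let $\lambda<\lambda'$ and $x_0=(1+\lambda)(1+\lambda')$. The density in (4) is smaller for $\lambda'$ than for $\lambda$ when $x<x_0$, and larger when $x>x_0$. If $t\le x_0$, integrate over $[0,t]$. If $t>x_0$, integrate over $(t,\infty)$ and use $h(\lambda')\ge h(\lambda)$. In both cases $\mathsf e(\lambda')>\mathsf e(\lambda)$. Finally, on $[0,t]$ the density is jointly continuous in $(\lambda,x)$ and tends uniformly to $0$ as $\lambda\to\infty$. ∎

### B. The lower bound

Let $\mathcal N_N(r)$ be the set of deterministic pairs $(\psi,S)$ such that

$$\|\psi-\theta_N\|\le rN^{-3/2},\qquad\|SS^*/N-P\|\le rN^{-1/2}.$$

A *loss* is a continuous, even function $\ell:\mathbb R^K\to[0,\infty)$ with convex sublevel sets.

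**Theorem 1.** *Let Assumption 1 hold, fix $P\succeq0$, and let $\hat\theta_N$ be any sequence of subspace estimators of order $d$.*

*(a) If $J_\rho$ is invertible, then for every loss $\ell$,*

$$\lim_{r\to\infty}\liminf_{N\to\infty}\sup_{(\psi,S)\in\mathcal N_N(r)}\mathbb E_{\psi,S}\,\ell\big(N^{3/2}(\hat\theta_N-\psi)\big)\ \ge\ \int\ell\,d\mathcal N(0,J_\rho^{-1}).\tag{10}$$

*(b) Otherwise $[J_\rho]_{kk}=0$ for some $k$. For each such $k$ and each $b>0$,*

$$\lim_{r\to\infty}\liminf_{N\to\infty}\sup_{(\psi,S)\in\mathcal N_N(r)}\mathbb P_{\psi,S}\big(N^{3/2}|\hat\theta_{k,N}-\psi_k|>b\big)=1.$$

The proof is in Appendix C. No unbiasedness or smoothness is required of the estimator.

**Remark 1.** Suppose that $J_*$ is invertible. By (3) and Lemma 4(b), $J_*-J_\rho$ is positive definite for every $\rho<\rho_{\max}$. The classical efficiency of subspace fitting is therefore lost for large arrays, and no processing of the retained eigenvectors restores it. Increasing $d$ from $K$ to any $o(M)$ gains nothing.

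### C. Estimators attaining the bound

Fix $\delta>0$ smaller than the modulus of every finite limit of $N(\theta_{k,N}-\theta_{l,N})$, $k\ne l$. Let $\mathcal T_N$ be the set of $K$-tuples on the circle with pairwise distances at least $\delta/N$. Define the subspace fit

$$\tilde\theta[f]\in\operatorname*{argmax}_{\psi\in\mathcal T_N}\operatorname{tr}\big[(I-\Pi(\psi))F[f]\big].\tag{11}$$

*The case $\rho=0$.* Use only the $K$ leading eigenvectors, and set $\hat\theta_N=\tilde\theta[g]$. Here $g$ is the continuous function given by

$$g(\phi(\lambda))=\frac{\lambda(\lambda+c)}{1+\lambda}\quad(\lambda\ge\sqrt c),\qquad g=c\ \text{ on }[0,x^+].\tag{12}$$

At $c=0$, the first formula becomes the classical weight $(x-1)^2/x$ of [3].

*The case $\rho>0$.* Start from $\tilde\theta=\tilde\theta[1]$ and make one scoring step. Put

$$Z_f(\psi)=\dot A(\psi)^*\Pi(\psi)F[f]\bar A(\psi),\qquad \hat L=\mathsf e^{-1}\big(\bar A(\tilde\theta)^*F[1]\bar A(\tilde\theta)\big),$$

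where $\mathsf e^{-1}$ is extended by $0$ below $\rho$. Let $\hat J$ be (7) with $L$ replaced by $\hat L$, and with $G,D$ replaced by their finite-$N$ values at $\tilde\theta$. Set

$$\hat\theta_N=\tilde\theta+\frac2N\hat J^{-1}\operatorname{Re}\operatorname{dg}\Big[\big(Z_{\rm id}(\tilde\theta)-Z_1(\tilde\theta)\,m(\hat L)\big)\beta(\hat L)\,G(\tilde\theta)^{-1/2}\Big].\tag{13}$$

If (13) is undefined, set $\hat\theta_N=\tilde\theta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $J_\rho$ be invertible. After relabelling and reduction modulo $2\pi$, the estimator above satisfies*

$$N^{3/2}(\hat\theta_N-\theta_N)\Rightarrow\mathcal N(0,J_\rho^{-1}).$$

*It achieves equality in (10) for every bounded loss.*

The proof is in Appendix D. The estimator needs $\delta$ but no prior localization of the sources. Unlike MUSIC, it uses a $K$-dimensional search.

## IV. Analysis of the efficiency of G-MUSIC and MUSIC

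In this section $\rho=0$, $S$ is deterministic, and $V_k^{\rm opt}=[J_0^{-1}]_{kk}$. Statements about G-MUSIC and MUSIC use the hypotheses of [1]:

$$\lambda_1,\dots,\lambda_K\text{ are distinct and exceed }\sqrt c,\qquad M/N=c+o(N^{-1/2}).\tag{14}$$

Write $a_k,\dot a_k$ for the columns of $A,\dot A$, and let $p_{kl}=\lim|u_l^*a_k|^2$. In both scenarios below, [1, Th. 7] states that $N^{3/2}$ times the $k$th G-MUSIC error is asymptotically centred Gaussian. In our notation its variance is

$$V_k^{\rm G}=\frac1{2D_{kk}}\sum_l\frac{p_{kl}}{w_0(\lambda_l)}+\frac1{D_{kk}^2}\sum_{l,l'\le K}\vartheta_{ll'}\lim\big|u_l^*(\dot a_ka_k^*+a_k\dot a_k^*)u_{l'}\big|^2,\tag{15}$$

with explicit constants $\vartheta_{ll'}>0$.

For fixed DoA, [1, Th. 8] gives the MUSIC variance $V_k^{\rm M}$. It is (15) with $1/w_0$ replaced by $h^2/w_0$, with other constants $\vartheta_{ll'}$, and divided by $(\sum_lp_{kl}h(\lambda_l))^2$.

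### A. Widely spaced DoA

**Theorem 3.** *Let the DoA be fixed and distinct, and let Assumption 2 and (14) hold. Write $\langle f\rangle_k=[f(P)]_{kk}$. Then*

$$V_k^{\rm opt}=\frac6{c^2}\frac1{\langle w_0\rangle_k}\ \le\ V_k^{\rm M}=\frac6{c^2}\frac{\langle h^2/w_0\rangle_k}{\langle h\rangle_k^2}\ \le\ V_k^{\rm G}=\frac6{c^2}\Big\langle\frac1{w_0}\Big\rangle_k.$$

*If $P_{jk}=0$ for all $j\ne k$, the three variances coincide. Otherwise both inequalities are strict.*

The proof is in Appendix E. This explains the equality of variances found in [1]: for uncorrelated sources, both algorithms extract all the information left in the leading eigenvectors.

### B. Closely spaced DoA

Let $K=2$, $P=\gamma I$, and $\theta_{2,N}-\theta_{1,N}=\alpha/N$ with $\alpha>0$. Set

$$s=\operatorname{sinc}(\alpha c/2),\qquad q_\pm=\frac{w_0(\gamma(1\pm s))}{1\pm s},\qquad\chi=\frac{|D_{12}|}{D_{11}}.$$

**Theorem 4.** *In this scenario $\chi<1$, and the following hold.*

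*(a) Subspace estimators of order $2\le d=o(M)$ can attain the rate $N^{3/2}$, in the locally uniform sense of Theorems 1 and 2, if and only if $\gamma(1+|s|)>\sqrt c$. In that case*

$$V_k^{\rm opt}=\frac{q_++q_-}{D_{11}\big[(q_++q_-)^2-\chi^2(q_+-q_-)^2\big]}.\tag{16}$$

*(b) If (14) holds, so that $s\ne0$ and $\gamma(1-|s|)>\sqrt c$, then*

$$\frac{V_k^{\rm G}}{V_k^{\rm opt}}\ \ge\ 1+(1-\chi^2)\frac{(q_+-q_-)^2}{4q_+q_-}\ >\ 1.$$

*For fixed $\alpha$, this ratio tends to infinity as $\gamma(1-|s|)\downarrow\sqrt c$.*

The proof is in Appendix E. The separation condition can be relaxed because the leading signal eigenvector is a combination of both steering vectors, and so determines both angles.

### C. Numerical examples

The following values are evaluations of the limiting formulas.

*Widely spaced sources.* Take $c=1/2$ and two sources of SNR $2$ with correlation coefficient $0.4$. The signal eigenvalues are $2.8$ and $1.2$.

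| | CRB | Subspace bound | MUSIC | G-MUSIC |
|---|---|---|---|---|
| $N^3\times$ variance | 17.7 | 20.3 | 25.1 | 34.3 |

*Closely spaced sources.* Take $c=1/2$ and the quarter-beamwidth spacing simulated in [1], so that $s=\operatorname{sinc}(\pi/4)$. The separation condition requires an SNR above $8.5$ dB. The exact threshold of Theorem 4 is $-4.3$ dB.

*A positive fraction of the eigenvectors.* Take the critical case $c=\lambda=1$. Then $\nu_1$ is the law of $2+2\cos u$, with $u$ uniform on $[0,\pi]$. For $t=2+2\cos u_0$,

$$\rho=\frac{u_0-\sin u_0}\pi,\qquad\frac{w_\rho(1)}{w_*(1)}=\frac{u_0}\pi+\frac{\sin2u_0}{2\pi}+\frac{2\sin^2u_0}{\pi(\pi-u_0)}.$$

The leading $o(M)$ eigenvectors retain a vanishing share of the information. The leading 2.5% retain 54% of it, and the leading 18.2% retain 91%.

## V. Conclusion

For a fixed number of sources in white Gaussian noise, reducing the SCM to its leading eigenvectors has an exact cost: the weight $w_*$ in the stochastic CRB is replaced by $w_\rho$. This cost accounts for the whole gap between the variance (1) and the CRB. The additional variance of G-MUSIC in Theorems 3 and 4 comes from the algorithm, as does the need for the smaller eigenvalue to separate in Theorem 4. A weighted subspace fit removes both. Below the threshold of Theorem 4 we have excluded only the rate $N^{3/2}$, and we make no claim about slower rates.

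## Appendix A. Proof of Lemma 2

Complete $U$ to a unitary matrix $[U,U_\perp]$, and put $Y_1=U^*Y$ and $Y_2=U_\perp^*Y$. Then $Y_2$ is pure noise, independent of $Y_1$, and $Y_1Y_1^*/N\to I+\Lambda$.

The empirical spectral law of $Y_2Y_2^*/N$ tends to $\mu$, and its norm tends to $x^+$ [17]. Hence $\|\hat R\|$ is bounded with probability tending to one. By interlacing, the empirical spectral law of $\hat R$ tends to $\mu$, and $\hat\lambda_{K+1}\le x^++o_{\mathbb P}(1)$.

For nonreal $z$, let $\omega$ be the root of $\phi(\omega)=z$ with $|\omega|>\sqrt c$. The Marchenko–Pastur equation says that the Stieltjes transform of $\mu$ is $s_\mu(z)=-1/(\omega+c)$. For $W=Y_2^*Y_2/N$, it gives $N^{-1}\operatorname{tr}(W-z)^{-1}\to-1/(\omega+1)$.

The Schur complement formula gives

$$U^*(\hat R-z)^{-1}U=-z^{-1}\big(I+N^{-1}Y_1(W-z)^{-1}Y_1^*\big)^{-1}.$$

The matrix $W$ is unitarily invariant and independent of $Y_1$. The right side therefore tends to $\operatorname{diag}(s_{\lambda_k}(z))$, where

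$$s_\lambda(z)=-\frac1z\Big(1-\frac{1+\lambda}{\omega+1}\Big)^{-1}=\frac{\omega}{(\omega+c)(\lambda-\omega)}.$$

For $\lambda=0$ this is $s_\mu$. For $\lambda>0$, partial fractions show that the Stieltjes transform of (4) is

$$\frac{(c/\beta)\big(s_\mu(z)-s_\mu(\phi(\lambda))\big)+h(\lambda)}{\phi(\lambda)-z}.$$

Substituting

$$s_\mu(\phi(\lambda))=-\frac1{\max(\lambda,c/\lambda)+c},\qquad\phi(\lambda)-z=\frac{(\lambda-\omega)(\lambda\omega-c)}{\lambda\omega}$$

gives $s_\lambda(z)$. The mass, mean and variance follow from the expansion

$$1/s_\lambda(z)=1+\lambda-z+c(1+\lambda)/z+O(z^{-2}).$$

It follows that, for each $y\in\mathbb C^K$, the spectral measure of $\hat R$ at $Uy$ converges weakly in probability to $\sum_k|y_k|^2\nu_{\lambda_k}$. Polarization gives the limit of $U^*f(\hat R)U$.

Now fix $\epsilon>0$. With probability tending to one, all eigenvalues above $t+\epsilon$ have index at most $d$, and all those below $t-\epsilon$ have index greater than $d$. This follows from the convergence to $\mu$, together with the bound on $\hat\lambda_{K+1}$ when $\rho=0$. Neither $\mu$ nor $\nu_{\lambda_k}$ has an atom at $t$. Letting $\epsilon\downarrow0$ gives the limits involving $F[f]$. ∎

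## Appendix B. Proof of Lemma 3

The law of $Y$ is invariant under unitary maps that fix the columns of $U$. We may therefore write

$$\hat R=Q\hat R^\circ Q^*,\tag{17}$$

where $\hat R^\circ$ has the law of $\hat R$. The matrix $Q$ is independent of $\hat R^\circ$, fixes $U$, and is Haar distributed on the range of $\Pi$. A superscript $\circ$ marks objects computed from $\hat R^\circ$.

(a) Given $\hat R^\circ$, the form $x^*F[f]x$ is a Lipschitz function of $Q^*\Pi x$, which is uniform on a sphere. Its conditional mean is

$$x^*UU^*F^\circ[f]UU^*x+\|\Pi x\|^2\,\frac{\operatorname{tr}(\Pi F^\circ[f])}{M-K}.$$

By Lemma 2, this is $x^*\bar F[f]x+o_{\mathbb P}(1)$, uniformly over bounded $x$.

On the event that $\|\hat R^\circ\|$ is bounded, concentration on the sphere [18] bounds the conditional probability of a deviation $\epsilon$ by $Ce^{-\epsilon^2M/C}$. Polarization treats $x\ne y$. For uniformity, take a union bound over angles on a grid of mesh $N^{-2}$, and note that $\psi\mapsto N^{-j}a^{(j)}(\psi)$ has Lipschitz constant $O(N)$.

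For (b) and (c) we use a standard fact [18]. Let $Q$ be a uniform isometry between two complex spaces of dimension $n$. Let $X$ and $Z$ be fixed matrices with $K$ columns, lying in the target and source spaces respectively. Then $X^*QZ$ has the law of

$$(X^*X)^{1/2}Q_K(Z^*Z)^{1/2},$$

where $Q_K$ is a $K\times K$ corner of a Haar unitary matrix. Moreover, $\sqrt n\,Q_K$ converges in law to a matrix of i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. In particular, if $n\to\infty$ and both Gram matrices converge, then

$$2\sqrt n\operatorname{Re}\operatorname{tr}(X^*QZ)\Rightarrow\mathcal N\big(0,\ 2\lim\operatorname{tr}(X^*X\,Z^*Z)\big).\tag{18}$$

(b) Apply this fact conditionally on $\hat R^\circ$, with $Z=\Pi F^\circ[f]U$ or $Z=\Pi\hat R^\circ U$.

(c) Take $X=\Pi\dot AHB$ with $H=\operatorname{diag}(\eta)$, and let $Z$ have columns $\Pi F^\circ[f_k]u_k$. The inner product of $\eta$ with the vector in (5) is $2\sqrt N\operatorname{Re}\operatorname{tr}(X^*QZ)$.

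Since $\Pi=I-UU^*$ and $F[f_k]F[f_l]=F[f_kf_l]$, Lemma 2 gives $Z^*Z\to c\operatorname{diag}(y)$. Now apply (18) with $n=M-K$, and use (2). ∎

## Appendix C. Proof of Theorem 1

We construct a family of Gaussian signal models and compute its likelihood ratio on the full data. We then average this ratio over the discarded eigenvectors.

### 1) A least favourable family

Fix $\eta\in\mathbb R^K$ and put $H=\operatorname{diag}(\eta)$. Then

$$A_\eta:=A(\theta_N+N^{-3/2}\eta)=A+N^{-1/2}\dot AH+O(N^{-1}).$$

Let $U_\eta=A_\eta T$ be the orthonormal basis of the range of $A_\eta$ for which $C=U^*U_\eta$ is Hermitian positive definite. Write

$$U_\eta=UC+N^{-1/2}X,\qquad\Pi X=X.$$

The matrix $T$ is bounded, so $X=\Pi\dot AHT+O(N^{-1/2})$ is bounded. Orthonormality gives $C=I-X^*X/(2N)+O(N^{-2})$. Also $C=(B_N^{-1}+O(N^{-1/2}))T$. Therefore

$$T=B_N+O(N^{-1/2}),\qquad X=X_\eta+o(1),\qquad\text{where }X_\eta=\Pi\dot AHB.$$

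Put $L_N=U^*APA^*U$, so that $B_NL_NB_N^*=P$ and $L_N\to\Lambda$. Let $\mathbb P_\eta$ be the model with DoA $\theta_N+N^{-3/2}\eta$ in which the columns of $S$ are i.i.d. centred complex Gaussian with covariance

$$P_\eta=TL_NT^*=P+O(N^{-1/2}).\tag{19}$$

The snapshots then have covariance $I+U_\eta L_NU_\eta^*$, whose determinant does not depend on $\eta$. Its inverse is $I-U_\eta\Omega_NU_\eta^*$, where $\Omega_N=\beta(L_N)\to\Omega:=\beta(\Lambda)$.

Consequently, $\mathcal L_N=d\mathbb P_\eta/d\mathbb P_0$, as a function of $Y$, satisfies

$$\begin{aligned}\log\mathcal L_N&=N\operatorname{tr}\big[(U_\eta\Omega_NU_\eta^*-U\Omega_NU^*)\hat R\big]\\&=2\sqrt N\operatorname{Re}\operatorname{tr}(X^*\hat RUC\Omega_N)+\operatorname{tr}(\Omega_NX^*\hat RX)\\&\qquad+N\operatorname{tr}\big[(C\Omega_NC-\Omega_N)U^*\hat RU\big].\end{aligned}$$

Until step 4 we work under $\mathbb P_0$, which satisfies Assumption 2. We have $U^*\hat RU\to I+\Lambda$. Since $X^*Y$ is pure noise, $X^*\hat RX-X^*X\to0$. The last two terms thus add up to

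$$\operatorname{tr}[(\Omega-\Lambda)X_\eta^*X_\eta]+o_{\mathbb P}(1)=-\tfrac12\eta^TJ_*\eta+o_{\mathbb P}(1).$$

Applying Lemma 3(b) to the first term, we obtain

$$\log\mathcal L_N=2\sqrt N\operatorname{Re}\operatorname{tr}(X_\eta^*\hat RU\Omega)-\tfrac12\eta^TJ_*\eta+o_{\mathbb P}(1).\tag{20}$$

### 2) Splitting the score

Let $E=I-F[1]$ be the projector onto the discarded eigenvectors. By Lemma 2, $U^*EU$ has an invertible limit. With probability tending to one,

$$\Pi'=E-EU(U^*EU)^{-1}U^*E$$

is therefore the projector onto $\operatorname{span}(U,\hat u_1,\dots,\hat u_d)^\perp$, a space of dimension $n=M-d-K$. On this event we have the exact decomposition

$$\hat RU=F[{\rm id}]U+EU\,(U^*EU)^{-1}U^*E\hat RU+\Pi'\hat RU.\tag{21}$$

Lemma 2 gives

$$(U^*EU)^{-1}U^*E\hat RU\to m(\Lambda).$$

Lemma 3(b) gives

$$X_\eta^*EU=-X_\eta^*F[1]U=O_{\mathbb P}(N^{-1/2}).$$

Inserting (21) in (20) yields

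$$\log\mathcal L_N=\eta^T\Delta_N+\zeta_N-\tfrac12\eta^TJ_*\eta+o_{\mathbb P}(1).\tag{22}$$

Here $\Delta_N$ is the vector in (5) with $f_k=g_{\lambda_k}$, and

$$\zeta_N=2\sqrt N\operatorname{Re}\operatorname{tr}(X_\eta^*\Pi'\hat RU\Omega).$$

The vector $\Delta_N$ is $\mathcal F_N$-measurable. By Lemma 3(c) and (8), $\Delta_N\Rightarrow\mathcal N(0,J_\rho)$.

To treat $\zeta_N$, use (17) and condition on

$$\mathcal G_N=\sigma(\hat R^\circ,Q\hat u_1^\circ,\dots,Q\hat u_d^\circ)\supset\mathcal F_N.$$

This fixes $Q$ on $\operatorname{span}(U,\hat u_1^\circ,\dots,\hat u_d^\circ)$. By invariance of Haar measure, $Q$ remains a uniform isometry from the range of $\Pi'^\circ$ onto the range of $\Pi'$. Furthermore,

$$X_\eta^*\Pi'\hat RU=(\Pi'X_\eta)^*\,Q\,(\Pi'^\circ\hat R^\circ U).$$

The two outer factors are $\mathcal G_N$-measurable. By Lemmas 2 and 3, their Gram matrices satisfy

$$X_\eta^*\Pi'X_\eta=X_\eta^*EX_\eta+o_{\mathbb P}(1)\to(1-\rho)B^*HDHB,$$

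$$U^*\hat R\Pi'\hat RU=U^*E\hat R^2U-U^*E\hat RU(U^*EU)^{-1}U^*E\hat RU\to v(\Lambda).$$

Now $n/N\to c(1-\rho)$ and $\beta^2v/c=w_*-w_\rho$. By (18), the conditional law of $\zeta_N$ given $\mathcal G_N$ converges weakly, in probability, to

$$\mathcal N\big(0,\ \eta^T(J_*-J_\rho)\eta\big).\tag{23}$$

The same holds given $\mathcal F_N$, by the tower property applied to bounded continuous test functions.

### 3) The likelihood ratio of the retained data

Set

$$\xi_N=\eta^T\Delta_N-\tfrac12\eta^TJ_\rho\eta,\qquad\xi_N'=\zeta_N-\tfrac12\eta^T(J_*-J_\rho)\eta.$$

By (23), $(\xi_N,\xi_N')\Rightarrow(\xi,\xi')$, where $\xi$ and $\xi'$ are independent Gaussian variables with $\mathbb Ee^\xi=\mathbb Ee^{\xi'}=1$. By (22), $\mathcal L_N\Rightarrow e^{\xi+\xi'}$. Since $\mathcal L_N\ge0$ and $\mathbb E\mathcal L_N=1$ equals the mean of the limit, the sequence $\mathcal L_N$ is uniformly integrable.

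For $b>0$, let $\mathcal L_N^b=\min(e^{\xi_N},b)\min(e^{\xi_N'},b)$. Uniform integrability and (22) give

$$\lim_{b\to\infty}\limsup_N\mathbb E|\mathcal L_N-\mathcal L_N^b|=0.$$

On the other hand, (23) gives

$$\mathbb E[\mathcal L_N^b\mid\mathcal F_N]=\min(e^{\xi_N},b)\,\mathbb E\min(e^{\xi'},b)+o_{\mathbb P}(1).$$

Letting $b\to\infty$, we find $\mathbb E[\mathcal L_N\mid\mathcal F_N]-e^{\xi_N}\to0$. Since $\xi_N$ is tight,

$$\log\frac{d\mathbb P_\eta|_{\mathcal F_N}}{d\mathbb P_0|_{\mathcal F_N}}=\eta^T\Delta_N-\tfrac12\eta^TJ_\rho\eta+o_{\mathbb P}(1),\qquad\Delta_N\Rightarrow\mathcal N(0,J_\rho).\tag{24}$$

### 4) The minimax statements

Let $T_N=N^{3/2}(\hat\theta_N-\theta_N)$. We use the Hájek–Le Cam theorem [19, Th. 3.11.5]: if (24) holds for every $\eta$ and $J_\rho$ is invertible, then

$$\sup_{I\subset\mathbb R^K\text{ finite}}\liminf_N\max_{\eta\in I}\mathbb E_\eta\,\ell(T_N-\eta)\ge\int\ell\,d\mathcal N(0,J_\rho^{-1}).$$

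Each risk on the left is an average over $S$ of risks with deterministic signals. By (19) and Chebyshev's inequality,

$$\mathbb P_\eta\big(\|SS^*/N-P\|>rN^{-1/2}\big)\le C_I/r^2\qquad(\eta\in I).$$

For bounded $\ell$ and $r\ge\max_I\|\eta\|$, the supremum in (10) is thus at least

$$\max_{\eta\in I}\mathbb E_\eta\ell(T_N-\eta)-C_I\|\ell\|_\infty/r^2.$$

Let $N\to\infty$, then $r\to\infty$, and take the supremum over $I$. This proves (a) for bounded losses. Truncation and monotone convergence give the general case.

For (b), the first assertion is (3). If $[J_\rho]_{kk}=0$ and $\eta$ is supported on coordinate $k$, the likelihood ratio in (24) tends to $1$. The restrictions of $\mathbb P_\eta$ and $\mathbb P_0$ to $\mathcal F_N$ then merge in total variation.

Take $n_0$ such vectors, spaced by $3b$. The events $\{|T_{N,k}-\eta_k|\le b\}$ are disjoint, so one of them has $\mathbb P_\eta$-probability at most $1/n_0+o(1)$. Pass to deterministic signals as above, and let $n_0\to\infty$. ∎

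## Appendix D. Proof of Theorem 2

We first analyse (11) for a general weight.

**Lemma 5.** *Let Assumptions 1 and 2 hold. Suppose that $\kappa=\kappa[f]$ has nonnegative entries and that $\mathcal J(\kappa)$ is invertible. After relabelling,*

$$N^{3/2}(\tilde\theta[f]-\theta_N)=\mathcal J(\kappa)^{-1}\Delta_N[f]+o_{\mathbb P}(1),$$

*where $\Delta_N[f]$ is the vector in (5) with $f_1=\dots=f_K=f$.*

*Proof.* The matrices $G(\psi)^{-1}$ are bounded uniformly on $\mathcal T_N$ for large $N$. Otherwise a subsequence would contradict Lemma 1. Lemma 3(a) therefore gives, uniformly on $\mathcal T_N$,

$$\operatorname{tr}[(I-\Pi(\psi))F[f]]=Kf_0+\sum_k\kappa_k\big(1-\|\Pi(\psi)u_k\|^2\big)+o_{\mathbb P}(1).$$

Since $\theta_N\in\mathcal T_N$ for large $N$, it follows that $\sum_k\kappa_k\|\Pi(\tilde\theta[f])u_k\|^2\to0$.

Consider any deterministic sequence $\psi_N\in\mathcal T_N$ with this property. We claim that each $\theta_{j,N}$ is within $o(1/N)$ of a coordinate of $\psi_N$. If not, pass to a subsequence on which the scaled distance stays bounded below and Lemma 1 applies to all $2K$ angles.

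By (3), there is $k$ with $\kappa_kB_{jk}\ne0$. For this $k$, we have $u_k=A(\psi_N)y_N+o(1)$ with $y_N$ bounded. Along a further subsequence, the limit is a linear relation among the exponentials of Lemma 1. The exponential attached to $\theta_{j,N}$ appears only once, with coefficient $B_{jk}\ne0$. This contradicts linear independence and proves the claim.

The true angles are $\delta/N$-separated, so the matching is a bijection. After relabelling, $\tilde\tau=N(\tilde\theta[f]-\theta_N)\to0$.

Next, for any continuous $f$ and any random $\tau=o_{\mathbb P}(1)$, we show that

$$Z_f(\theta_N+\tau/N)=Z_f(\theta_N)-D\operatorname{diag}(\tau)B\operatorname{diag}(\kappa[f])O^*+o_{\mathbb P}(1)\|\tau\|.\tag{25}$$

Write $\psi=\theta_N+\tau/N$, and split $F[f]$ into three terms.

- The term $f_0I$ contributes nothing, because $\Pi(\psi)\bar A(\psi)=0$.
- The term $U\operatorname{diag}(\kappa[f])U^*$ gives the linear part of (25). Indeed, $\Pi(\psi)U=-\Pi\dot A\operatorname{diag}(\tau)B_N+O(\|\tau\|^2)$ and $U^*\bar A=O^*$.
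- The contribution of $F[f]-\bar F[f]$ has $\tau$-derivatives that are $o_{\mathbb P}(1)$, uniformly near $0$. These derivatives are combinations, with bounded coefficients, of the forms in Lemma 3(a).

This proves (25).

The gradient in $\tau$ of the criterion (11) is $2\operatorname{Re}\operatorname{dg}[Z_f(\psi)G(\psi)^{-1/2}]$. By (25), Lemma 3(b), and $O^*G^{-1/2}=B^*$, its value at $\tilde\tau$ is

$$N^{-1/2}\Delta_N[f]-\mathcal J(\kappa)\tilde\tau+o_{\mathbb P}\big(N^{-1/2}+\|\tilde\tau\|\big).$$

With probability tending to one the maximizer is interior, so this gradient vanishes. The lemma follows. ∎

*The case $\rho=0$.* For the weight (12) and $\lambda_k>\sqrt c$, write $h_k=h(\lambda_k)$. Then

$$\kappa_k[g]=g(\phi(\lambda_k))\,h_k=w_0(\lambda_k),$$

$$c^{-1}\operatorname{Var}_{\nu_{\lambda_k}}(g\mathbf 1_{x>t})=c^{-1}g(\phi(\lambda_k))^2h_k(1-h_k)=w_0(\lambda_k).$$

Both left sides vanish when $\lambda_k\le\sqrt c$, as does $w_0(\lambda_k)$. Lemmas 5 and 3(c) give a centred Gaussian limit with covariance $J_0^{-1}J_0J_0^{-1}=J_0^{-1}$.

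*The case $\rho>0$.* By Lemma 4, $\kappa_k[1]=\mathsf e(\lambda_k)-\rho$ and $w_\rho(\lambda_k)$ are both positive when $\lambda_k>0$, and both zero otherwise. By (3), Lemma 5 applies with $f=1$. Hence $\tilde\tau=O_{\mathbb P}(N^{-1/2})$.

Lemma 2 now gives $\bar A(\tilde\theta)^*F[1]\bar A(\tilde\theta)\to\mathsf e(L)$. The functions $\mathsf e^{-1},m,w_\rho$ are continuous, so $\hat L\to L$ and $\hat J\to J_\rho$.

Insert (25) in (13), for $f={\rm id}$ and $f=1$. By (8),

$$\beta(\lambda_k)\big(\kappa_k[{\rm id}]-m(\lambda_k)\kappa_k[1]\big)=w_\rho(\lambda_k).$$

With $\Delta_N$ the vector in (5) for $f_k=g_{\lambda_k}$, we obtain

$$N(\hat\theta_N-\theta_N)=\tilde\tau+J_\rho^{-1}\big(N^{-1/2}\Delta_N-J_\rho\tilde\tau\big)+o_{\mathbb P}(N^{-1/2}).$$

The terms in $\tilde\tau$ cancel, and $\Delta_N\Rightarrow\mathcal N(0,J_\rho)$. This gives the stated limit.

*Equality in (10).* Every sequence $(\psi_N,S_N)\in\mathcal N_N(r)$ satisfies Assumptions 1 and 2 with the same $G,D,P$. Label the estimates by proximity to $\theta_N$. The Gaussian limit then holds along every such sequence. For a bounded loss, the supremum in (10) therefore converges to the right side. ∎

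## Appendix E. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Lemma 1 gives

$$G=I,\qquad D=\frac{c^2}{12}I,\qquad(I-\Pi)\dot a_k=\frac{ic}2a_k+o(1).$$

The last relation makes the double sum in (15) vanish. Also $p_{kl}=|O_{kl}|^2$, so $\langle f\rangle_k=\sum_lp_{kl}f(\lambda_l)$ is an average under a probability vector. The three formulas now follow from (7), (15) and its MUSIC counterpart.

On $(\sqrt c,\infty)$, the function $h$ is strictly increasing. The functions $1/w_0$ and $h/w_0=(1+\lambda)/(\lambda(\lambda+c))$ are strictly decreasing.

The Cauchy–Schwarz inequality $\langle h\rangle_k^2\le\langle w_0\rangle_k\langle h^2/w_0\rangle_k$ gives $V_k^{\rm opt}\le V_k^{\rm M}$. Chebyshev's inequality for oppositely monotone functions, applied twice, gives

$$\langle h^2/w_0\rangle_k\le\langle h\rangle_k\langle h/w_0\rangle_k\le\langle h\rangle_k^2\langle1/w_0\rangle_k.$$

This is $V_k^{\rm M}\le V_k^{\rm G}$.

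By strict monotonicity, each inequality is an equality exactly when $(p_{kl})_l$ is a point mass. That means that the $k$th coordinate vector is an eigenvector of $P$, or equivalently that $P_{jk}=0$ for $j\ne k$. ∎

*Proof of Theorem 4.* Multiply $a(\psi)$ by $e^{-i(M-1)\psi/2}$. This conjugates $G$ and $D$ by the same diagonal unitary matrix, and leaves $P=\gamma I$ and (7) unchanged.

The limiting functions of Lemma 1 may then be taken to be $e^{\mp i\alpha cu/2}$ and $icu\,e^{\mp i\alpha cu/2}$ on $[-1/2,1/2]$. Their inner products are real, and the reflection $u\mapsto-u$ exchanges the two sources. Thus

$$G=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad D=D_{11}\begin{pmatrix}1&\chi'\\\chi'&1\end{pmatrix},\qquad|\chi'|=\chi.$$

Since $D$ is positive definite, $\chi<1$.

The signal eigenvalues are $\gamma(1\pm s)$. The matrix $G^{-1/2}w_0(\gamma G)G^{-1/2}$ has eigenvalues $q_\pm$ on the vectors $(1,\pm1)^T$. Hence

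$$J_0=D_{11}\begin{pmatrix}q_++q_-&\chi'(q_+-q_-)\\\chi'(q_+-q_-)&q_++q_-\end{pmatrix}.$$

This matrix is invertible if $q_++q_->0$, that is, if $\gamma(1+|s|)>\sqrt c$. Otherwise it is zero. Theorems 1 and 2 give (a), and inversion gives (16).

For (b), the overlaps are $p_{k,\pm}=(1\pm s)/2$. Dropping the nonnegative double sum in (15) gives

$$V_k^{\rm G}\ge\frac{q_++q_-}{4D_{11}q_+q_-}.$$

Dividing by (16) gives the stated bound. The function $w_0(\lambda)/\lambda$ is strictly increasing above $\sqrt c$, so $q_+\ne q_-$ when $s\ne0$. As $\gamma(1-|s|)\downarrow\sqrt c$, one of $q_\pm$ tends to zero and the other has a positive limit. ∎
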